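# Entry-Specific Rates for Tensor Completion under Monotone Sampling at Every Computational Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor completion asks for the missing entries of a low-rank array, given a few noisy ones. When the sampling probabilities differ by orders of magnitude, the accuracy attainable for an entry depends on its position and on the available computation. We determine this dependence for tensors of any order $d\ge3$ with random latent factors and any monotone sampling probabilities. A deterministic recursion over subtensors assigns an error rate to each entry and each budget $D$. An algorithm attains this rate in time $n^{O(D)}$, and no estimator of degree $D$ improves on it, up to polylogarithmic factors in the error and in the size of the instance. For $D=\infty$ this gives the entry-specific minimax rate. For power-law sampling, we find the exponent at which the computational barrier disappears.

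## I. Introduction

Matrix and tensor completion estimate a low-rank array from a small set of noisy entries. In applications such as recommendation, a few rows or slices are observed very often and most are observed rarely. One should then ask how well each individual entry can be estimated.

Xi, Yu and Chen [1] posed this question for matrices with monotone sampling probabilities. Their estimator selects one submatrix per entry, and it is optimal for certain block patterns. For tensors, computation becomes a further obstacle. Under uniform sampling about $n$ observations suffice statistically, while efficient algorithms appear to need $n^{d/2}$ [3].

Non-uniform sampling raises two questions. Can a well-observed region remove this barrier for the rest of the tensor? What is the best error for a given entry under a given computational budget?

We answer both for every monotone pattern. A single subtensor is not enough. Our algorithm passes information through a sequence of subtensors, including some whose own entries it cannot estimate. The recursion that selects them also counts the observations that a bounded-degree estimator can use, which yields the matching lower bound.

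### A. Related Work

The closest works on entry-specific error are [1] and [2]. The latter characterizes the error for additive matrices by effective resistance, and a hypergraph version of that quantity appears in our rate.

Uniformly sampled tensors are treated in [3]–[5]. The trade-off between time and sample size was developed for random constraint satisfaction and tensor PCA in [6]–[8], and for noisy XOR recovery in [9], [10]. These works give one threshold for the whole instance, and we do not improve on them in the uniform case. Specially designed samples [11], [12] and side information [13] are known to remove the $n^{d/2}$ barrier. Our result decides, for any monotone pattern and any entry, how much of the barrier remains. For matrices with a variance profile, [14] proves low-degree lower bounds for detection.

We borrow the low-degree estimation framework from [15], even covers from [16], and the comparison of noise with erasures from [17]. Our initialization combines Kikuchi matrices [7] with the convex approach of [3]. At odd order, Kikuchi matrices are usually pruned [8]. We apply Minsker's robust mean estimator [18] instead, which also accommodates unequal side lengths and heavy tails.

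## II. Problem setup

*Notation:* The order $d\ge3$ is fixed, and $c,C$ are positive constants depending only on $d$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\|\cdot\|$ for the Euclidean or operator norm. We assume $n\ge8$ and $r\le n$.

### A. Latent Variable Model

Each of the $d$ modes has its own copy of $[n]$ as index set. An entry $e$ is a set of $d$ indices, one from each mode. Each index $v$ has a factor $x_v\in\mathbb R^r$, and

$$T_e=\sum_{c=1}^r\prod_{v\in e}x_{vc},\qquad Y_e=\Omega_e(T_e+E_e).$$

The $x_{vc}$ are i.i.d. with mean zero, variance one and $\mathbb P(|x_{vc}|>t)\le2e^{-t^2/4}$. Given the factors, the $E_e$ are independent with mean zero and variance at most $\sigma^2$, where $\sigma\ge2$. Gaussian factors and noise, as in [1], are a special case. The variables $\Omega_e\sim\text{Bernoulli}(P_e)$ are independent of each other and of everything else.

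We observe $Y$ and $\Omega$, know $P,r,\sigma$, and wish to estimate a target entry $T_{e^*}$.

### B. Monotone Sampling Probabilities

**Assumption 1** (Monotonicity). $P_{i_1\cdots i_d}$ is nonincreasing in each index.

### C. Estimators of Bounded Degree

An estimator has *degree* $D\in\{1,2,\dots,\infty\}$ if it is a sum of functions that each depend on at most $D$ observed values. These functions may depend arbitrarily on $\Omega$ and $P$. Define

$$\operatorname{Risk}_D(P,e^*)=\inf_{\hat T\text{ of degree }D}\ \sup\ \mathbb E(\hat T-T_{e^*})^2,$$

where the supremum is over the factor and noise laws allowed above. Then $\operatorname{Risk}_\infty$ is the minimax risk. Degree $D$ is a standard proxy for running time $n^{\tilde O(D)}$ [15].

## III. Algorithm: growing subtensors

Divide each mode into disjoint *groups*, $G$ in total, and let $k_g$ be the size of group $g$. For monotone $P$ the groups are essentially dyadic intervals. A *block* $B$ is a product of $d$ groups, one per mode, and we write $g\in B$ for those groups. Let $B^*$ be the block containing $e^*$.

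Each block has a rate $p_B$, equal to its sampling probability divided by $\sigma^2$ up to logarithmic factors. Put

$$s_g(\lambda)=k_g\wedge\sqrt{\lambda k_g}.$$

Each group has a *level* $J_g$, initially zero. Informally, knowing $g$ at level $J_g$ is worth as much as knowing $s_g(J_g)$ of its factors. A *move* $(B,\lambda)$ with $\lambda\in\{1,2,4,\dots\}$ is legal if

$$p_B\prod_{g\in B}s_g\big(J_g\vee(\lambda\wedge D)\big)\ge\lambda.\tag{1}$$

It replaces $J_g$ by $J_g\vee\lambda$ for all $g\in B$. We make legal moves until none raises a level.

For the final levels, define

$$I_B=p_B\prod_{g\in B}s_g(J_g).$$

This will be the effective number of usable observations in $B$. Call $B$ *active* if $I_B\ge1$. Let $\mathbf 1_B\in\{0,1\}^G$ indicate the groups of $B$. Call the target *linked* if $\mathbf 1_{B^*}$ is a sum, modulo 2, of indicators of active blocks. In that case put

$$R=\min_{y}\ \sum_{B\text{ active}}\frac{y_B^2}{I_B}+\sum_{g:\,J_g\ge1}\frac{\big(\mathbf 1_{B^*}(g)-\sum_{B\ni g}y_B\big)^2}{k_g\wedge J_g},\tag{2}$$

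where $y$ is real and supported on active blocks. The rate of the target is

$$\mathcal E_D(p)=\begin{cases}1\wedge\Big(\displaystyle\sum_{g\in B^*}\frac{k_g}{J_g}+R\Big)&\text{if the target is linked},\\[2mm]1&\text{otherwise.}\end{cases}\tag{3}$$

The sum is the cost of estimating the target's $d$ factors. The term $R$ is the cost of putting them on a common scale, and being linked is what allows their signs to be matched.

The estimator follows this recursion in three stages.

1. It carries out each move on unused observations. A *seeding* step starts several unknown groups at once. A *spreading* step improves one group using the other groups of a block.
2. It compresses each active block to an $r\times\dots\times r$ tensor and decomposes that tensor.
3. It combines the decompositions using the minimizer in (2).

Section V and the appendices specify these steps.

### A. Illustrating example

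We first record some properties of the recursion.

**Lemma 1.** The final levels do not depend on the order of the moves, and the following hold.

(a) For every integer $1\le\mu\le D$ and every $g\in B$,
$$p_B\prod_{u\in B}s_u(J_u\vee\mu)\le2(J_g\vee\mu).$$
For $\mu=1$, the left side equals $I_B$ if $B$ is active and is less than 1 otherwise.

(b) If $J_g\ge1$, some block $B_g\ni g$ has $I_{B_g}\ge J_g$ and has all its levels at least $J_g$.

(c) $\mathcal E_D(p)$ is nonincreasing in $p$ and $D$. For integers $a\ge1$, $\mathcal E_D(a^{d/2}p)\le\mathcal E_{aD}(p)$.

*Proof.* A legal move stays legal when the levels, $p$ or $D$ increase. This gives independence of the order and monotonicity. If the inequality in (a) failed, a power of two in $(J_g\vee\mu,\,2(J_g\vee\mu)]$ would give a legal move raising $J_g$. The second part of (a) follows by considering the move $(B,1)$. For (b), take the move that last raised $J_g$. The last claim uses $s_g(a\lambda)\le\sqrt a\,s_g(\lambda)$. ∎

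Now let $d=3$, with $r$ and $\sigma$ fixed. Split each mode into a head of $n^{0.1}$ indices and a tail. Let $P_e=1$ if $e$ has no tail index, $P_e=n^{-a}$ if it has one, and $P_e=n^{-1.8}$ otherwise. Up to logarithms, (3) gives these squared errors.

| Setting | Head level | Tail level | All-head entry | All-tail entry |
|---|---|---|---|---|
| $a=0.5$, $D\ll n^{0.6}$ | $n^{0.4}$ | $n^{0.4}$ | $n^{-0.3}$ | $1$ |
| $a=0.5$, $D\gg n^{0.6}$ | $n^{0.7}$ | $n^{1.2}$ | $n^{-0.6}$ | $n^{-0.2}$ |
| $a=0.3$, any $D$ | $n^{0.9}$ | $n^{1.2}$ | $n^{-0.8}$ | $n^{-0.2}$ |

The dense corner starts the heads. The blocks with one tail then raise the tail level $J$ until $n^{0.2-a}\sqrt{Jn}\approx J$, that is, to $n^{1.4-2a}$. The all-tail block takes over once $J\vee D$ exceeds $n^{0.6}$. For a head entry, taking $y_B=1/2$ on the three one-tail blocks shows that $R$ is of lower order.

Thus computation can limit the rate of an entry that is easy to estimate consistently. In the first row the tail cannot be estimated, yet it improves the head error from $n^{-0.2}$, the rate of the corner alone, to $n^{-0.3}$.

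## IV. Theoretical Guarantees

Let $\Lambda=rG\log n$ and $L=\Lambda^{C_0}$, where $C_0=C_0(d)$ is sufficiently large. We write $a\lesssim b$ for $a\le\Lambda^Cb$, with $C$ independent of $C_0$. Theorems 1 and 2 hold for every $P$. Monotonicity is used to make them match.

### A. Upper bound for the algorithm

**Theorem 1.** Take disjoint groups of size at least $L$ that contain the indices of $e^*$, and set $\underline p_B=\min_{e\in B}P_e/(L\sigma^2)$. The algorithm runs in time $n^{O(D\wedge n)}$. For all allowed factor and noise laws,

$$\mathbb E(\hat T-T_{e^*})^2\le L\,\mathcal E_D(\underline p).$$

By Lemma 1(c), a polylogarithmic budget can be reduced to $D=1$ at a polylogarithmic cost in $p$. The running time is then polynomial.

### B. Lower bound

**Theorem 2.** Take any partition of the modes into groups, and set $\bar p_B=L\max_{e\in B}P_e/\sigma^2$. For every $D\le\infty$,

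$$\operatorname{Risk}_D(P,e^*)\ge c\,\mathcal E_D(\bar p).$$

If $P$ varies by at most a polylogarithmic factor within each block, then $\underline p$ and $\bar p$ agree up to such a factor. A general monotone $P$ can drop abruptly. We absorb this by repeating each index $M$ times: define $P^{(M)}_{i_1\cdots i_d}=P_{\lceil i_1/M\rceil\cdots\lceil i_d/M\rceil}$ on $[Mn]^d$.

**Corollary 1.** There is $M\le(r\log n)^C$ with the following property. For every $P$ satisfying Assumption 1, every target $e^*=(i_1,\dots,i_d)$ and every $D$, the algorithm with budget $D$ estimates the entry $(Mi_1,\dots,Mi_d)$ under $P^{(M)}$ with mean squared error at most

$$M\cdot\operatorname{Risk}_D(P,e^*).$$

### C. Example: power-law $P$

Fix $r$, $\sigma$ and $\theta\in[0,1)$, and let $n$ be a large power of two. Let

$$P_{i_1\cdots i_d}=1\wedge Nn^{-d}\prod_t(n/i_t)^\theta,$$

which gives $O(N)$ observations in expectation. Write $\deg(v)=\sum_{e\ni v}P_e$. For $D\le n$, put

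$$\gamma=d\big(\tfrac12\wedge(1-\theta)\big),\qquad N_D=n\,(n/D)^{(\gamma-1)\vee0}.$$

**Corollary 2.** There is $M=\operatorname{polylog}(n)$ for which the following hold.

(a) If $N\ge MN_D$, every entry can be estimated in time $n^{O(D)}$ with mean squared error $\lesssim\sum_{v\in e^*}1/\deg(v)$. This is minimax optimal up to logarithms.

(b) If $\theta\le1-1/d$ and $N\le N_D/M$, then $\operatorname{Risk}_D(P,e^*)\ge c$ for every entry.

In polynomial time, the threshold is $n^{d/2}$ for $\theta\le1/2$. It then falls as $n^{d(1-\theta)}$ and reaches $n$ at $\theta=1-1/d$. The same critical exponent appears in the satisfiability of power-law random formulas [21].

## V. Key ideas of proof

### A. Carrying out the moves

In this subsection $p=\underline p$ and $\epsilon=L^{-1/(8d)}$. The algorithm makes $C\log n$ runs and returns their median. Levels are at most $n^d$, so there are at most $G(d\log_2n+1)$ moves that raise a level. A run therefore has at most $Q\lesssim1$ steps.

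Set aside the indices of $e^*$. Cut each group $g$ into *pieces* of equal size $\kappa_g\gtrsim k_g$, enough to give every run $2Q$ *bundles* of $2Q$ pieces each. Let $X_h$ be the matrix with rows $x_v$, $v\in h$. By Bernstein's inequality, with probability at least $1-n^{-10d}$,

$$\max_{v,c}|x_{vc}|\le\xi:=C\sqrt{\log n},\qquad\|X_h^\top X_h/\kappa_g-I\|\lesssim k_g^{-1/2}\ \text{ for all pieces }h\subset g.\tag{4}$$

We condition on factors satisfying (4). In a block with $p_B>0$, the variables $\tilde Y_e=Y_e/P_e$ are then independent, with

$$\mathbb E\tilde Y_e=T_e,\qquad\operatorname{Var}\tilde Y_e\lesssim1/(Lp_B).\tag{5}$$

A *frame* for $g$ of size $s$ and accuracy $\eta$ is a bundle together with a computed matrix $\Phi_h\in\mathbb R^{\kappa_g\times r}$ for each of its pieces. We require that, for one unknown matrix $A$ with singular values in $[1/2,2]$,

$$\|\Phi_h^\top X_h-A\|\le\eta,\qquad\|\Phi_h\|_F^2\le\Theta/s.\tag{6}$$

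Here $\Theta=C_1r\max_gk_g/\kappa_g$ for a large constant $C_1$. The rows of $\Phi_h$ are denoted $\phi_v$. A frame may say little about any single $x_v$, since only the aggregate $\Phi_h^\top X_h$ has to be accurate.

A step builds frames on unused bundles. It uses at most two pieces from each existing frame and then discards those pieces. Every entry read in a step meets a piece discarded in that step, so no entry is read twice. Hence (5) remains valid conditionally on earlier steps.

Each of the next two steps succeeds with conditional probability at least $1-1/(4Q)$.

**Lemma 2** (Spreading). Let $g\in B$ and $\lambda\ge1$. Suppose every other $u\in B$ has a frame of size $s_u$ and accuracy $\eta\le\epsilon$, and

$$p_B\,s_g(\lambda)\prod_{u\ne g}s_u\ge\lambda.$$

In polynomial time one obtains a frame for $g$ of size $s_g(\lambda)$ and accuracy $\epsilon/\sqrt\lambda$, whose matrix satisfies

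$$\|A^\top A-I\|\lesssim\eta+(k_g\wedge\lambda)^{-1/2}.$$

If $g$ contains $v\in e^*$, one also obtains $\hat x_v$ with $\|A^\top\hat x_v-x_v\|\lesssim\sqrt{k_g/\lambda}$.

**Lemma 3** (Seeding). Let $U$ consist of at least two groups of $B$, let $g_0$ be a largest one, and let $\ell\ge1$ be an integer. Suppose every $u\in B\setminus U$ has a frame of size $s_u$ and accuracy $\epsilon$, and

$$p_B\prod_{g\in U}s_g(\ell)\prod_{u\in B\setminus U}s_u\ge\ell.$$

In time $n^{O(\ell\wedge n)}$ one obtains, for each $g\in U\setminus\{g_0\}$, a frame of size $k_g$ and accuracy $\epsilon$.

The accuracy produced by Lemma 2 does not depend on $\eta$. This is why errors do not accumulate along the recursion.

### B. Counting usable observations

Write $\oplus$ for the symmetric difference of sets of indices. Given a set $\Omega'$ of entries, a *cover* is a subset $F\subseteq\Omega'$ with $|F|\le D$ and $\bigoplus_{f\in F}f\in\{\emptyset,e^*\}$. In the second case it is a cover *of the target*. Let $\mathcal H$ be the union of all covers. In our hard instance, observations outside $\mathcal H$ are useless to an estimator of degree $D/2$.

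**Lemma 4.** Let the groups partition the modes, and compute the levels from $p$ and $D$. Suppose each entry $f\in B$ lies in $\Omega'$ independently with probability $P'_f\le p_B/L'$, where $L'\ge CG^d$. With probability at least $1/2$, the following hold.

(a) $|\mathcal H\cap B|\le I_B$ for every $B$, and at most $J_g$ entries of $\mathcal H$ meet each group $g$.

(b) If the target has a cover, then it is linked. In that case each $v\in e^*$, with group $g$, has $J_g\ge k_g$ and lies in at most $J_g/k_g$ entries of $\mathcal H$.

## VI. Discussion

The recursion (1) determines the error of each entry at every budget, from polynomial time to unlimited computation. The result has three limitations.

- For finite $D$, the lower bound concerns estimators of degree $D$. It is evidence of hardness for general algorithms, not a proof of it.
- The rates are worst-case over the factor and noise laws, and the hard instance has two-valued noise. Particular laws, including Gaussian ones, may permit better estimators.
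- The bounds do not track logarithmic factors or the exact dependence on $r$, and they do not improve as the noise vanishes.

Extending the result to unknown $P$, or to factors whose law depends on their sampling frequency, remains to be done.

## Appendix A. Technical Lemmas

**Lemma 5** ([18, Corollary 3.1]). Let $K_1,\dots,K_m$ be independent $a\times a$ random matrices with $\|\mathbb EK_iK_i^\top\|\le V$ and $\|\mathbb EK_i^\top K_i\|\le V$, where $V$ is known. Truncating their singular values and averaging gives, in polynomial time, a matrix $\hat K$ such that with probability at least $1-\delta$,

$$\Big\|\hat K-\frac1m\sum_i\mathbb EK_i\Big\|\le\sqrt{2V\log(4a/\delta)/m}.$$

The next lemma is the standard stability of Jennrich's algorithm; see [19].

**Lemma 6.** Let $\Psi=\sum_c\bigotimes_{t=1}^da_{tc}$, where the matrices $A_t=(a_{t1},\dots,a_{tr})\in\mathbb R^{r\times r}$ have singular values in $[1/2,2]$. Suppose $\|\hat\Psi-\Psi\|_F\le\eta\lesssim\epsilon$. In polynomial time, with probability at least $1-1/(8Q)$, one finds the $r$ terms of $\Psi$, up to their order, with error $\lesssim\eta$.

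*Proof.* Contract modes $3,\dots,d$ with two independent standard Gaussian tensors. This gives matrices $M_i=A_1\Delta_iA_2^\top$ with $\Delta_i$ diagonal, so $M_1M_2^{-1}=A_1\Delta_1\Delta_2^{-1}A_1^{-1}$. The diagonals of $\Delta_1,\Delta_2$ are independent Gaussian vectors with covariance between $cI$ and $CI$.

By Gaussian tail and small-ball bounds, with the stated probability the Gaussian tensors have norm $\lesssim1$, $\|M_2^{-1}\|\lesssim1$, and the eigenvalues of $M_1M_2^{-1}$ are $\gtrsim1$ apart. By the resolvent formula, using $\hat\Psi$ changes each spectral projector by $\lesssim\eta$. Applying these projectors to the first mode of $\hat\Psi$ gives the terms. ∎

## Appendix B. Proofs for Section V

### A. Proof of Lemma 2

Take one piece $h_u$ from the frame of each $u\ne g$. For $v$ in an unused bundle of $g$, and for $v\in e^*\cap g$, compute

$$z_v=\sum_{f\in\prod_uh_u}\tilde Y_{\{v\}\cup f}\bigotimes_{w\in f}\phi_w=Wx_v+\zeta_v.$$

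The $c$-th column of $W$ is the tensor product of the $c$-th columns of the matrices $\Phi_{h_u}^\top X_{h_u}$. A second choice of pieces gives $z'_v=W'x_v+\zeta'_v$. By (6), $W$ and $W'$ have singular values in $[c,C]$, and $\|W-W'\|\le C\eta$.

All the $\zeta_v,\zeta'_v$ are independent and centered. By (5) and (6), their mean squared norms are at most some $\nu$ with

$$\nu\lesssim\frac1{Lp_B\prod_us_u}\le\frac{s_g(\lambda)}{L\lambda}.$$

On a new piece $h$ of size $\kappa=\kappa_g$, stack these vectors as $Z=X_hW^\top+\Xi$ and $Z'=X_hW'^\top+\Xi'$. The matrices $X_h^\top\Xi/\kappa$ and $X_h^\top\Xi'/\kappa$ have mean squared Frobenius norm $\lesssim\nu/k_g$. For $\Xi'^\top\Xi/\kappa$ it is $\lesssim\nu^2/k_g$. Both bounds are $\lesssim1/(L\lambda)$, because $s_g(\lambda)\le k_g$ and $s_g(\lambda)^2\le\lambda k_g$.

By Markov's inequality, with the required probability these three matrices have norm at most some $\tau\lesssim(L\lambda)^{-1/2}$ on every piece of the bundle. In the same way,

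$$\|\Xi'\|_F^2/\kappa^2\lesssim\frac1{Ls_g(\lambda)},\qquad\|\zeta_v\|^2\lesssim\frac{k_g}{\lambda}\quad(v\in e^*\cap g).\tag{7}$$

Let $\omega\lesssim k_g^{-1/2}$ be the covariance error in (4). On every piece,

$$\|Z'^\top Z/\kappa-WW^\top\|\le\rho:=C(\eta+\tau+\omega).$$

Since $k_g\ge L$, a large $C_0$ makes $\rho$ smaller than any fixed constant.

Let $S$ be the symmetric part of $Z'^\top Z/\kappa$ on the first piece. Let the rows of $\Pi$ be its top $r$ eigenvectors, each divided by the square root of its eigenvalue. Then $\|\Pi\|\le C$ and $\Pi S\Pi^\top=I$. Hence $H=\Pi W$ satisfies $\|HH^\top-I\|\le C\rho$. Set $A=H^{-\top}$. It has singular values in $[1/2,2]$, and $\|A^\top A-I\|\le C\rho$.

On each piece, $\Pi Z'^\top Z\Pi^\top/\kappa$ is within $C\rho$ of $I$. Define

$$\Phi_h^\top=(\Pi Z'^\top Z\Pi^\top)^{-1}\Pi Z'^\top.$$

Then $I=\Phi_h^\top Z\Pi^\top=\Phi_h^\top X_hH^\top+\Phi_h^\top\Xi\Pi^\top$, and $\|\Phi_h^\top\Xi\|\le C\|Z'^\top\Xi\|/\kappa\le C\tau$. Therefore

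$$\|\Phi_h^\top X_h-A\|\le C\tau\le\epsilon/\sqrt\lambda.$$

By (7),

$$\|\Phi_h\|_F^2\le C\|Z'\|_F^2/\kappa^2\le Cr/\kappa+1/s_g(\lambda)\le\Theta/s_g(\lambda).$$

Finally, $\hat x_v=\Pi z_v$ satisfies $A^\top\hat x_v-x_v=A^\top\Pi\zeta_v$, which (7) bounds. ∎

### B. Proof of Lemma 3

*Reduction.* Write $U=\{g_0,\dots,g_j\}$ and $k_0=k_{g_0}$. Put $q=\lceil(\ell\wedge k_0)L^{-1/d}\rceil$. Then $q\le\ell$ and $q\le2k_0L^{-1/d}$. Also $s_g(\ell)\le L^{1/(2d)}s_g(q)$ for $g\in U$.

Take one unused bundle of $g_0$, to be discarded after this step, and two unused bundles of each $g_t$ with $t\ge1$. Let $m_t\gtrsim k_{g_t}$ be the bundle size. Let $w$ range over the bundle of $g_0$, $f$ over the product of the first bundles, and $f'$ over the product of the second bundles.

Contract each mode outside $U$ with one piece of its frame. This gives arrays $Z^a_{wf}$ and $Z'^a_{wf'}$, indexed by $a\in[r]^{B\setminus U}$. The two arrays are independent, and each has independent entries across $w$ and $f$ (or $f'$). Their means have the form

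$$\mathbb EZ^a_{wf}=\sum_cW_{ac}\,x_{wc}\prod_{v\in f}x_{vc},$$

where the columns of $W$ have norms in $[c,C]$. If $U=B$, then $W$ is a row of ones. The means are $\lesssim1$ in absolute value. By (5), (6) and the hypothesis, the variances are at most some

$$\nu\lesssim L^{-1/2}q^{-1}\prod_{g\in U}s_g(q).\tag{8}$$

We will estimate the tensor

$$\Gamma_{ff'}=\frac1{m_0}\sum_{w,a}\mathbb EZ^a_{wf}\,\mathbb EZ'^a_{wf'}=\sum_{c,c'}\Sigma_{cc'}\prod_{v\in f}x_{vc}\prod_{v\in f'}x_{vc'}.\tag{9}$$

Here $\Sigma$ is the entrywise product of $W^\top W$ and $m_0^{-1}\sum_wx_wx_w^\top$. By (4) and the Schur product theorem, $cI\preceq\Sigma\preceq CI$.

*Kikuchi matrices.* For $t\ge1$, let $q_t=q\wedge\lceil m_t/2\rceil$ and $q'_t=m_t-q_t+1$. Then

$$\sqrt{q_tq'_t}\gtrsim s_{g_t}(q),\qquad1\le q'_t/q_t\le2k_0/q.$$

For $v$ in a bundle of $g_t$, define a matrix $b_v$ whose rows are the $(q_t-1)$-subsets of the bundle and whose columns are its $q_t$-subsets. Its entry at $(S,S\cup\{v\})$ is $(q_tq'_t)^{-1/2}$ when $v\notin S$, and all other entries are zero. Counting subsets gives

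$$\sum_vb_vb_v^\top=I/q_t,\qquad\sum_vb_v^\top b_v=I/q'_t,\qquad\Big\|\sum_vb_v\Big\|=1.$$

For a sign vector $z$, let $\psi,\psi'$ be the unit vectors proportional to $(\prod_{v\in S}z_v)_S$ on the rows and on the columns. Then

$$\psi^\top b_v\psi'=z_v/m_t.\tag{10}$$

Let $b_f=\bigotimes_{v\in f}b_v$, with the factors of some modes transposed. Define $b_{f'}$ with the same choice of modes. Then $\sum_fb_fb_f^\top=\alpha I$ and $\sum_fb_f^\top b_f=\alpha'I$, where $\alpha\alpha'=\prod_t(q_tq'_t)^{-1}$.

Mode $t$ multiplies $\alpha/\alpha'$ by $q'_t/q_t$ or its inverse, according to our choice. Choosing greedily keeps $\alpha/\alpha'$ between $q/(2k_0)$ and $2k_0/q$. By (8), $\nu\sqrt{\alpha\alpha'}\lesssim L^{-1/2}\sqrt{k_0/q}$. Hence

$$\nu\alpha,\quad\nu\alpha',\quad\nu^2\alpha\alpha'\ \lesssim\ L^{-1/2}k_0/q.\tag{11}$$

Define $\mathcal K(\Gamma)=\sum_{f,f'}\Gamma_{ff'}\,b_f\otimes b_{f'}^\top$ and

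$$K_w=\sum_a\Big(\sum_fZ^a_{wf}b_f\Big)\otimes\Big(\sum_{f'}Z'^a_{wf'}b_{f'}\Big)^\top.$$

The $K_w$ are independent, and their means average to $\mathcal K(\Gamma)$.

Let $F=\sum_fZ^a_{wf}b_f$. The $b_f$ are entrywise nonnegative, so $\|\mathbb EF\|\lesssim\|\sum_fb_f\|=1$. Therefore $\|\mathbb EFF^\top\|\lesssim1+\nu\alpha$ and $\|\mathbb EF^\top F\|\lesssim1+\nu\alpha'$. Independence of the two arrays, Cauchy–Schwarz over $a$, and (11) give

$$\|\mathbb EK_wK_w^\top\|,\ \|\mathbb EK_w^\top K_w\|\lesssim(1+\nu\alpha)(1+\nu\alpha')\lesssim1+L^{-1/2}k_0/q.$$

The matrices have dimension at most $n^{2dq}$. Lemma 5 with $\delta=1/(4Q)$ now yields $\hat K$ with

$$\|\hat K-\mathcal K(\Gamma)\|^2\lesssim q/k_0+L^{-1/2}\lesssim L^{-1/d}.$$

*Decoding.* Let $\langle\cdot,\cdot\rangle$ denote the average of entrywise products of two tensors. Let $\mathcal C$ be the image of the nuclear-norm unit ball under the adjoint of $\mathcal K$ for this inner product. It is symmetric and convex, and $\langle\mu,\Delta\rangle\le\|\mathcal K(\Delta)\|$ for all $\mu\in\mathcal C$ and all $\Delta$.

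By (10), $\mathcal C$ contains every tensor product of sign vectors. By convexity, it contains every tensor product of vectors with entries in $[-1,1]$. So (9) gives $\Gamma\in\beta\mathcal C$ for $\beta=Cr^2\xi^{2d}$.

Let $\hat\Gamma$ minimize $\|\mathcal K(\hat\Gamma)-\hat K\|$ over $\beta\mathcal C$. This is a semidefinite program of size $n^{O(q)}$, and additive accuracy $1/L$ suffices. Since $\Delta=\hat\Gamma-\Gamma\in2\beta\mathcal C$,

$$\langle\Delta,\Delta\rangle\le2\beta\|\mathcal K(\Delta)\|\lesssim L^{-1/(2d)}.$$

Let $X_t$ be the factor matrix of the first bundle of $g_t$. By (9), unfolding $\Gamma$ along this bundle gives $X_tN^\top$ for a matrix $N$ with $r$ columns. The normalized Gram matrix of $N$ is the entrywise product of two positive semidefinite matrices. One comes from the other first bundles and has diagonal at least $c$. The other is $\Sigma\Sigma'\Sigma\succeq cI$, where $\Sigma'$ is the entrywise product of the empirical covariances of the second bundles. So the normalized unfolding has rank $r$ and $r$-th singular value at least $c$.

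By Wedin's theorem and (4), the top $r$ left singular vectors $\hat U$ of the unfolding of $\hat\Gamma$ satisfy

$$\|\hat U-X_tO/\sqrt{m_t}\|\lesssim L^{-1/(4d)}=\epsilon^2$$

for some orthogonal $O$. For each piece $h$ of this bundle, put $\Phi_h=\sqrt{m_t}\,\hat U_h/\kappa_{g_t}$. Then (6) holds with $A=O^\top$, $\eta=\epsilon$ and $s=k_{g_t}$. ∎

### C. Proof of Lemma 4

Put $\delta=2(2G)^d/L'$, which is a small constant or less.

*Heights.* The level of an entry is $1\vee\min_gJ_g$, the minimum being over the groups of its block. The *height* of a cover $F$ is the largest $\ell\ge0$ such that at least $\ell$ entries of $F$ have level at most $\ell$. Thus $\ell\le D$. By maximality, for each integer $a\ge\ell$, at most $a$ entries of $F$ have level at most $a$.

Fix $\ell$ and put $c_g=J_g\vee\ell\vee1$. At most $c_g$ entries of a cover of height $\ell$ meet $g$. Call a set $S$ of indices *admissible* if $|S\cap g|\le c_g$ for all $g$. The sets $\emptyset$ and $e^*$ are admissible, and so is the $\oplus$-sum of any subset of such a cover.

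*A potential.* Let $m_g=s_g(c_g)/k_g$, and call the indices of $g$ *thin* if $m_g<1$. In that case $m_gs_g(c_g)=c_g$. Define

$$\pi(S)=\prod_gm_g^{|S\cap g|},\qquad I'_B=p_B\prod_{g\in B}s_g(c_g).$$

Lemma 1(a) gives $I'_B\le2c_g$ for $g\in B$.

For admissible $S$ we have $\sum_{v\in g}\pi(S\oplus\{v\})/\pi(S)\le2s_g(c_g)$. Indeed, the sum equals $k_g$ if $m_g=1$, and is at most $k_gm_g+c_g/m_g$ otherwise. Multiplying over the modes gives

$$\sum_{f\in B}P'_f\,\pi(S\oplus f)\le\frac{2^dI'_B}{L'}\,\pi(S).\tag{12}$$

If $v\in S\cap g$ is thin, the same computation gives

$$\sum_{f\ni v}P'_f\,\pi(S\oplus f)\le\sum_{B\ni g}\frac{2^{d-1}I'_B}{L'\,m_gs_g(c_g)}\,\pi(S)\le\delta\,\pi(S).\tag{13}$$

A *completion* of $S$ is a sequence of entries added to $S$ by $\oplus$, each containing the first thin index of the current set. It must pass only through admissible sets and end at a set with no thin index. Its weight is the product of the $P'_f$.

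The final set has potential 1. Iterating (13) therefore bounds the total weight of completions of length $q$ by $\delta^q\pi(S)$. The total over all lengths is at most $2\pi(S)$, and at most $2\delta$ if $S$ has a thin index.

Let $F$ be a cover of height $\ell$ with sum $S_0$, and let $F_0\subseteq F$. The entries of $F\setminus F_0$ supply a completion of $S_0\oplus\bigoplus_{f\in F_0}f$ without repetition. This is because the current set always equals the sum of the unused entries, so each of its indices lies in one of them.

*Covers of positive height.* A cover of height $\ell\ge1$ has exactly $\ell$ entries of level at most $\ell$. Their blocks satisfy $I'_B\le2\ell$. List these entries in any of the $\ell!$ orders, and then append a completion.

By (12), for each $S_0\in\{\emptyset,e^*\}$ all such sequences have total weight at most $2(\delta\ell)^\ell$. The weight of a sequence of distinct entries is the probability that they all lie in $\Omega'$. Hence a cover of positive height exists with probability at most

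$$4\sum_{\ell\ge1}(\delta\ell)^\ell/\ell!\le C\delta.$$

*Covers of height zero.* Now $c_g=J_g\vee1$. By Lemma 1(a), $I'_B=I_B$ for active blocks and $I'_B<1$ for the others. Let $\mathcal H_0$ be the union of the covers of height zero. Taking $F_0=\{f\}$ gives

$$\mathbb P(f\in\mathcal H_0)\le2P'_f\big(\pi(f)+\pi(e^*\oplus f)\big).\tag{14}$$

By (12), $\mathbb E|\mathcal H_0\cap B|\le2^{d+2}I'_B/L'$. Apply Markov's inequality to each block and each group. Except with probability $C\delta$, we have $|\mathcal H_0\cap B|\le I'_B$ for all $B$, and at most $c_g$ entries of $\mathcal H_0$ meet each $g$. In particular, $\mathcal H_0$ avoids inactive blocks and groups of level zero. This proves (a).

On this event, a cover of the target uses only active blocks. Counting its entries in each block modulo 2 shows that the target is linked.

If $e^*$ has a thin index, it has a cover of height zero with probability at most $2\delta$. Otherwise $k_g\le c_g$ for all $g\in B^*$, and $\pi(e^*\oplus f)=\pi(f)$. By (14), an index $v\in e^*\cap g$ then lies in at most

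$$4\sum_{B\ni g}\frac{I'_B}{L'k_g}\le\frac{\delta c_g}{k_g}$$

entries of $\mathcal H_0$ in expectation. For a linked target, $c_g=J_g$ on $B^*$, so Markov's inequality proves (b). The total failure probability is at most $C\delta\le1/2$. ∎

## Appendix C. Proofs for Section IV

### A. Proof of Theorem 1

Write $\mathcal E=\mathcal E_D(\underline p)$. If $\mathcal E>r/L$, output zero, which has risk $r\le L\mathcal E$. Otherwise the target is linked and $\mathcal E=\sum_{g\in B^*}k_g/J_g+R$. We describe one run.

*Frames.* We maintain, for each group with $J_g\ge1$, a frame of size $s_g(J_g)$ and accuracy $\epsilon/\sqrt{J_g}$.

To carry out a move $(B,\lambda)$, put $\ell=\lambda\wedge D$ and $U=\{g\in B:J_g<\ell\}$. If $|U|\ge2$, apply Lemma 3, whose hypothesis follows from (1). Then apply Lemma 2 to each $g\in B$ with $J_g<\lambda$, beginning with the largest group $g_0$ of $U$ if $U\ne\emptyset$. At each application, every other $u\in B$ has a frame of size at least $s_u(J_u\vee\ell)$, and $s_g(\lambda)\ge s_g(J_g\vee\ell)$. So (1) again supplies the hypothesis.

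After the last move, apply Lemma 2 once more to each group of positive level, using $\lambda=J_g$ and the block $B_g$ of Lemma 1(b). Now $\eta\le\epsilon/\sqrt{J_g}$. The resulting matrices $A_g$, with columns $a_{gc}$, satisfy

$$\|A_g^\top A_g-I\|\lesssim(k_g\wedge J_g)^{-1/2},\qquad\|A_g^\top\hat x_v-x_v\|\lesssim\sqrt{k_g/J_g}\quad(v\in e^*\cap g).\tag{15}$$

*Compressed blocks.* For each active $B$, take one piece from each of its frames and compute $\hat\Psi_B=\sum_e\tilde Y_e\bigotimes_{v\in e}\phi_v$ over their product. Its total variance is $\lesssim1/(LI_B)$. Since $J_g\ge I_B/2$ for $g\in B$, (6) and Markov's inequality give, with probability at least $1-1/(8Q)$,

$$\Big\|\hat\Psi_B-\sum_c\bigotimes_{g\in B}a_{gc}\Big\|_F\lesssim\epsilon/\sqrt{I_B}.$$

Lemma 6 recovers the $r$ terms to this accuracy. Their unfoldings give the directions of the $a_{gc}$, up to sign.

The directions within a group are well separated. The labels $c$ can therefore be matched between any two active blocks that share a group, and hence throughout each connected component of active blocks.

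All groups of $B^*$ lie in one component. To see this, fix a set $\mathcal L$ of active blocks that links the target. In each component and for each mode, the number of target groups has the same parity as the number of blocks of $\mathcal L$. So a component contains all the target groups or none. We keep only the component containing them. The minimizer in (2) vanishes outside it.

*Signs and scales.* Let $u_{gc}$ be the unit vector obtained from $B_g$. For a suitable $\alpha_{gc}=\pm\|a_{gc}\|$,

$$\|\alpha_{gc}u_{gc}-a_{gc}\|\lesssim\epsilon/\sqrt{J_g}.$$

Let $w_{Bc}$ be the inner product of the $c$-th estimated term of $B$ with $\bigotimes_{g\in B}u_{gc}$. Then

$$\Big|w_{Bc}-\prod_{g\in B}\alpha_{gc}\Big|\lesssim\epsilon/\sqrt{I_B}.\tag{16}$$

With $y$ the minimizer in (2) and $g(v)$ the group of $v$, the run outputs

$$\hat T=\sum_c\hat w_c\prod_{v\in e^*}u_{g(v)c}^\top\hat x_v,\qquad\hat w_c=\prod_{B\in\mathcal L}\operatorname{sgn}(w_{Bc})\cdot\prod_B|w_{Bc}|^{y_B}.$$

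By (16), $\hat w_c$ has the sign of $\prod_{g\in B^*}\alpha_{gc}$. By (15), (16) and Cauchy–Schwarz,

$$\Big|\log|\hat w_c|-\sum_{g\in B^*}\log|\alpha_{gc}|\Big|\lesssim\sum_B\frac{|y_B|}{\sqrt{I_B}}+\sum_g\frac{|\mathbf 1_{B^*}(g)-\sum_{B\ni g}y_B|}{\sqrt{k_g\wedge J_g}}\lesssim\sqrt R.$$

The left side is below 1 because $R\le r/L$. Also, for $v\in e^*\cap g$,

$$|\alpha_{gc}u_{gc}^\top\hat x_v-x_{vc}|\lesssim\sqrt{k_g/J_g}.$$

Hence $|\hat T-T_{e^*}|\lesssim\sqrt{\mathcal E}$.

*Amplification.* Given factors satisfying (4), the runs are independent, and each succeeds with probability at least $3/4$. Take their median and clip it to $[-r\xi^d,r\xi^d]$. The error bound then fails with probability at most $2n^{-10d}$. By Cauchy–Schwarz, this event contributes $\lesssim n^{-5d}$ to the risk. Since $\mathcal E\ge n^{-d}$, the risk is $\lesssim\mathcal E$, and so at most $L\mathcal E$. ∎

### B. Proof of Theorem 2

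*The hard instance.* Let each factor coordinate be $\pm\exp(\vartheta)$ with an independent uniform sign. Give $\vartheta$ a $\cos^2$ density on an interval of length $(\log2)/(2d)$, placed so that $\mathbb E\exp(2\vartheta)=1$. The first component $t_e=\prod_{v\in e}x_{v1}$ then satisfies $1/2\le t_e^2\le2$.

Let $E_e=y_e-t_e$, where $y_e\in\{\pm\sigma\}$ has conditional mean $t_e$. These are allowed laws. Condition on $\Omega$ and on components $2,\dots,r$. A degree-$D$ estimator, minus those components of the target, becomes a multilinear polynomial $\varphi$ of degree at most $D$ in $(y_e)_{e\in\Omega}$. It estimates $t_{e^*}$.

*Replacing noise by erasures.* The risk of a multilinear polynomial depends only on the first two conditional moments of the $y_e$, which are $t_e$ and $\sigma^2$. We may therefore replace $y_e$ by $\frac12\sigma^2b_e\chi_e$. Here $b_e\sim\text{Bernoulli}(4/\sigma^2)$ is independent of everything else, and $\chi_e\in\{\pm1\}$ has conditional mean $t_e/2$.

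Condition also on $\Omega'=\{e\in\Omega:b_e=1\}$. Now $\varphi$ is a polynomial of degree at most $D$ in $(\chi_e)_{e\in\Omega'}$.

Apply Lemma 4 with $p=2^{-d/2}\bar p$, budget $2D$ and $L'=2^{-d/2-2}L$. By Lemma 1(c), it suffices to show that the conditional risk is at least $c\,\mathcal E_{2D}(p)$ on the event of that lemma.

*Discarding observations.* Write $\chi^F=\prod_{f\in F}\chi_f$. Averaging over the signs shows that $\mathbb E\chi^F=0$ unless $F$ sums to $\emptyset$, and that $\mathbb E\chi^Ft_{e^*}=0$ unless $F$ sums to $e^*$. If the target has no cover, the risk is therefore at least $\mathbb Et_{e^*}^2=1$. So assume it has one, in which case Lemma 4(b) applies.

Consider a monomial $\chi^F$ of $\varphi$ with $F\not\subseteq\mathcal H$. It is orthogonal to $t_{e^*}$. It is also orthogonal to each monomial $\chi^{F'}$ of $\varphi$ with $F'\subseteq\mathcal H$, since $F\triangle F'$ has at most $2D$ entries and is not contained in $\mathcal H$. Deleting all such monomials cannot increase the risk. We may thus assume that $\varphi$ depends only on $(\chi_f)_{f\in\mathcal H}$.

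*The van Trees bound.* Reveal the signs. For a vector $u$ on the indices, write $u(f)=\sum_{v\in f}u_v$, and differentiate in $(\vartheta_v)$ along $u$. Then $\partial_ut_f=u(f)t_f$. In this direction $\chi_f$ has Fisher information at most $u(f)^2$, and the prior has information at most $C\|u\|^2$.

Integration by parts gives $\mathbb E[(\varphi-t_{e^*})\,\partial_u\log\varpi]=\mathbb E\,\partial_ut_{e^*}$, where $\varpi$ is the joint density of $\vartheta$ and the data. Cauchy–Schwarz then yields the van Trees inequality [20]:

$$\mathbb E(\varphi-t_{e^*})^2\ge\frac{u(e^*)^2/2}{\sum_{f\in\mathcal H}u(f)^2+C\|u\|^2}.\tag{17}$$

First let $u$ be the indicator of an index $v\in e^*\cap g$. By Lemma 4(b), the right side is at least $ck_g/J_g$.

Next take numbers $z_g$ for the groups of positive level. Put $u_v=z_g$ if $v\in g$ lies in $e^*$ or in an entry of $\mathcal H$, and $u_v=0$ otherwise. By Lemma 4(a), the right side of (17) is at least

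$$\frac{c\,(\mathbf 1_{B^*}^\top z)^2}{\sum_{B\text{ active}}I_B(\mathbf 1_B^\top z)^2+\sum_g(k_g\wedge J_g)z_g^2}.$$

By least-squares duality, the maximum over $z$ is $cR$, with $R$ as in (2). Averaging these $d+1$ bounds completes the proof. ∎

### C. Proof of Corollary 1

Partition mode $t$ into intervals $[a,a')$ by cutting at the powers of two and at $i_t$. Then $a'\le2a$ and $G\le C\log n$. Theorem 2 gives $\operatorname{Risk}_D(P,e^*)\ge c\,\mathcal E_D(\bar p)$.

Let $M=2m$ with $m$ a power of two. To $g=[a,a')$ associate the group

$$g^+=\big(m(a-1),\,m(a'-1)\big]\subseteq[Ma],$$

of size $mk_g$. These groups are disjoint. Exchange the index $Mi_t$ with an element of the group associated with $a=i_t$. All the inclusions $g^+\subseteq[Ma]$ are preserved. By monotonicity, $\min_{B^+}P^{(M)}\ge\max_BP$ for corresponding blocks.

We can choose $m\le(r\log n)^C$ so large that Theorem 1 applies to the new groups, with rates $p^+\ge2\bar p/m$.

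We claim that the new levels satisfy $J^+\ge mJ$, by induction over the moves. Let $(B,\lambda)$ be a legal move of the original recursion. Enlarging the groups multiplies each factor $s_g$ in (1) by at least $\sqrt m$, so $(B^+,\lambda)$ is legal.

Suppose $(B^+,2^{i-1}\lambda)$ has been made and $2^i\le m$. Each $g\in B$ then has $J_g^+\ge2^{i-1}(J_g\vee\lambda)$. Each factor $s_g$ is thus at least $\sqrt{m2^{i-1}}$ times its original value, and $(B^+,2^i\lambda)$ is legal. Reaching $2^i=m$ proves the claim.

It follows that $I_B^+\ge I_B$, $k_g^+/J_g^+\le k_g/J_g$ and $k_g^+\wedge J_g^+\ge k_g\wedge J_g$. The new rate is therefore at most $\mathcal E_D(\bar p)$, and Theorem 1 finishes the proof. ∎

### D. Proof of Corollary 2

Use the groups $[k_1]$ and $(k/2,k]$ for powers of two $k>k_1$, where $k_1\in[L^2,2L^2]$ is a power of two. Within a block, $P$ varies by at most a polylogarithmic factor. In this proof, $\lesssim$ may also hide fixed powers of $L$, but not of $M$.

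Call $g$ *full* if $J_g\ge k_g$. Lemma 1(a) gives two rules.

1. If all groups of $B$ except $g$ are full and $p_B\prod_{u\ne g}k_u\ge2$, then $g$ is full.
2. Suppose $B$ is a cube, that is, a product of $d$ copies of one interval $g$. If $p_Bs_g(\mu)^d>2\mu$ for $\mu=D\wedge k_g$, its groups are full. This uses that their levels are equal by symmetry and that $s_g(\mu)^d/\mu$ is nondecreasing for $\mu\le k_g$.

(a) Take $p=\underline p$. For the cube with right endpoint $k$,

$$\frac{p_Bs_g(\mu)^d}{\mu}\ge\frac c{L\sigma^2}\Big(k^{d/2}\wedge\frac N\mu\Big(\frac kn\Big)^{d(1-\theta)}\Big(\frac\mu k\Big)^{d/2}\Big).$$

If $\theta\le1/2$, take $k=n$. If $\theta>1/2$, take the least endpoint $k\ge D$. In both cases the second term in the minimum is $\gtrsim N/N_D$, so rule 2 applies.

When $\theta>1/2$, we have $N(k/n)^\gamma/k\ge N/N_D$ for all $k\in[D,n]$. Rule 1 then makes each subsequent group full. In both cases, the groups of the last cube $B_0$ are full.

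Let $B_t$ be $B_0$ with its $t$-th group replaced by the group $g$ of the target index $v$ in that mode. By rule 1, $g$ is full. Hence $2J_g\ge I_{B_t}\gtrsim k_g\deg(v)$, and also $I_{B_0}\gtrsim\deg(v)$. The identity

$$\mathbf 1_{B^*}=\sum_t\mathbf 1_{B_t}-(d-1)\mathbf 1_{B_0}$$

shows that the target is linked and gives a choice of $y$ in (2). Thus $\mathcal E_D(\underline p)\lesssim\sum_{v\in e^*}1/\deg(v)$, and Theorem 1 applies.

For $p=\bar p$ and $D=\infty$, Lemma 1(b) gives $J_g\le I_{B_g}\lesssim k_g\deg(v)$. Theorem 2 then gives the matching minimax bound.

(b) Take $p=\bar p$, and note that $\gamma\ge1$. For $k,\mu\le n$,

$$(k/n)^{1-\theta}\big(1\wedge\sqrt{\mu/k}\big)\le(\mu/n)^{\gamma/d}.$$

So for every block and every $\mu\le D$,

$$p_B\prod_{g\in B}s_g(\mu)\lesssim N(\mu/n)^\gamma\le\mu N/N_D.$$

For large $M$ the left side is below $\mu$, so no first move is legal. Then $\mathcal E_D(\bar p)=1$ for every entry, and Theorem 2 applies. ∎
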